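# Computability of Optimizers for Exactly Given Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Boche and Kutyniok showed that Turing machines cannot approximate the optimizers of several classical problems whose parameters are computable real numbers. For the capacity-achieving input of a finite memoryless channel, we determine how much of this survives when the parameters are given exactly.

We construct a field of real numbers with computable arithmetic and decidable order over which no algorithm comes within a fixed $\ell_1$-distance $\alpha<1$ of an optimal input, for channels with four inputs and three outputs. The constant 1 is optimal for four inputs, neither alphabet can be made smaller, and the field cannot be replaced by the real algebraic numbers.

For rational channels with an unbounded number of outputs, the same approximation problem is polynomial-time equivalent to finding the sign of an integer linear form in logarithms of integers, already for four inputs. Finally, the Blahut–Arimoto algorithm reaches such an approximation in $2^{\mathrm{poly}(L)}$ steps on all rational channels of bit length $L$ if and only if a weak form of the Lang–Waldschmidt conjecture holds.

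## 1 Introduction

An optimization problem has an optimal value and an optimizer, and digital hardware treats the two very differently. Lee, Boche and Kutyniok [1] proved for six well-known problems that the optimizer cannot be approximated up to a certain constant, although the optimal value is often computable. They attribute this to the use of real parameters in place of a discrete parameter space.

We ask how far such results can be pushed toward discrete parameters. For linear programs, and for portfolios with finitely many outcomes, computability returns at once. Optimality is a semialgebraic condition there, so Tarski's decision procedure applies as soon as parameters can be compared exactly. The optimality conditions of a channel contain logarithms, and this changes the answer.

### 1.1 Optimal Input Distributions

Let $\Delta_n$ be the probability simplex, $H$ the entropy, $H_2$ the binary entropy and $D$ the relative entropy. Logarithms are natural, and $\|\cdot\|$ is the $\ell_1$-norm. A channel with $n\ge2$ inputs and $m$ outputs is an $m\times n$ matrix $W$ with columns $W_x\in\Delta_m$. With $h=(H(W_1),\dots,H(W_n))$, the mutual information is
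$$I(p)=H(Wp)-\langle h,p\rangle,\qquad p\in\Delta_n .$$
Its maximum is the capacity $C$, and its maximizers form the compact convex set $Opt(W)$. We write $G(W)$ for the unique element of $Opt(W)$ of largest entropy.

The Blahut–Arimoto algorithm [4, 5] starts from the uniform distribution $p_0$ and sets
$$p_{t+1}(x)\ \propto\ p_t(x)\exp D(W_x\,\|\,Wp_t).$$
Its iterates converge to $G(W)$; see Theorem 2.

### 1.2 Previous Work

Boche, Schaefer and Poor [2] proved that optimal inputs are neither Banach–Mazur computable nor approximable for $n\ge3$ and $m\ge2$. They concluded that the Blahut–Arimoto algorithm has no computable stop criterion for the optimizer. This result reappears as Theorem 4 of [1], and other iterative schemes are treated in [3]. The counterexample in [1, 2] rests on the undecidability of comparisons between entries of $W$, so it disappears when the entries are given exactly. Asymptotic convergence rates for a fixed channel are studied in [6].

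Etessami and Yannakakis [7] showed for Nash equilibria that, on rational data, being close to a solution raises different complexity questions than nearly solving the problem. The sign problem for linear forms in logarithms, and its relation to the Lang–Waldschmidt and abc conjectures, was studied by Etessami, Stewart and Yannakakis [8]. We know of no polynomial-time algorithm for it. The recent optimal exponents of Chudnovsky [9] are ineffective and concern fixed logarithms, so they do not supply one.

Several of our tools are borrowed. The error bound is in the tradition of Hoffman [10] and Luo and Tseng [11], and it uses Rockafellar's conformal decomposition [12]. Lemma 4 adapts the rounding procedure of Frank and Tardos [13] to a sign oracle. That the iteration selects the optimizer of largest entropy is an instance of the implicit bias of mirror descent [14]. The bound on input probabilities in Section 6.5 is a weaker form of a bound of Shulman and Feder [15].

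### 1.3 Our Contributions

The difficulty of the optimizer turns out to lie in the numbers $\langle h,c\rangle$, where $c$ is a minimal linear dependence among the columns of $W$. This leads to the following picture for approximation within a fixed distance $\alpha\in(0,1)$.

| Entries of $W$ | Alphabets | Approximating an optimizer |
|---|---|---|
| a suitable field with decidable order | $n\ge4$ and $m\ge3$ | impossible (Theorem 3) |
| any field with decidable order | $n\le3$ or $m\le2$ | computable (Theorem 3) |
| real algebraic | arbitrary | computable (Theorem 3) |
| rational | $n=4$ or $n$ arbitrary, $m$ unbounded | equivalent to the sign problem (Theorem 1) |
| rational | $n\le3$ or $m$ bounded | polynomial time (Theorem 1) |

We also give an explicit stop criterion for the Blahut–Arimoto algorithm (Theorem 2). It is singly exponential on rational channels exactly when a conjectured bound for linear forms in logarithms holds (Theorem 4). Unconditionally, exponentially many steps can be necessary even when all denominators are small (Theorem 5).

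### 1.4 Impact of our Results

- *Exact data do not remove non-computability.* The theorem of [1] for channels extends to a parameter space on which all arithmetic and all comparisons are decidable. The field is constructed for this purpose.
- *Limits of lower bounds.* No such extension exists for algebraic data. For rational data our lower bound is a reduction from a problem that is conjectured to be in P. The matching upper bound shows that no harder problem can take its place.
- *Convergence analysis meets number theory.* A singly exponential stop criterion for four-input channels would have consequences for the prime factors of consecutive integers.

### 1.5 Outline

Section 2 describes the input model. Section 3 states the main results, Section 4 their applications, and Section 5 some open questions. Sections 6 and 7 contain the proofs.

## 2 Introduction to Exactly Given Inputs

### 2.1 Discrete Fields

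**Definition 1.** A subfield $K\subset\mathbb R$ is **discrete** if its elements are coded by a decidable set of strings in such a way that the field operations are computable and the relations $=$ and $<$ are decidable.

The word refers to the coding and not to the topology. Examples are $\mathbb Q$ and the real algebraic numbers. A code can be compared with all rationals, so it yields a representation of its element as a computable real.

**Definition 2.** An **$\alpha$-approximation algorithm** for a class of channels is a Turing machine that halts on the code of every $W$ in the class and returns a rational vector within distance $\alpha$ of $Opt(W)$.

The **stopping time** $T_\alpha(W)$ is the least $T$ such that $\|p_t-G(W)\|\le\alpha$ for all $t\ge T$.

### 2.2 Linear Forms in Logarithms

**Definition 3.** The problem **LogSign** asks for the sign ($-$, $0$ or $+$) of
$$\Lambda=b_1\ln a_1+\dots+b_r\ln a_r ,$$
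where the integers $a_i\ge1$ and $b_i$ are given in binary.

Equivalently, one compares two products of powers. Whether $\Lambda=0$ is decidable in polynomial time [8, Proposition 2.1]. For bounded $r$ the whole problem is solvable in polynomial time, by the theory of linear forms in logarithms [8, Proposition 3.7].

The following hypothesis is a consequence of the Lang–Waldschmidt conjecture, and also of Baker's refined abc conjecture. It places LogSign in P [8, Section 3].

> **(H)** There is a polynomial $f$ such that every nonzero $\Lambda$ of bit length $L$ satisfies $|\Lambda|\ge2^{-f(L)}$.

### 2.3 Circuits

A **circuit** of a subspace is a nonzero vector of the subspace whose support is minimal under inclusion. Up to scaling there are finitely many. Put $V=\{(d,Wd):d\in\mathbb R^n\}$. The circuits of $V$ of the form $(c,0)$ are exactly those for which $c$ is a circuit of $\ker W$. Define
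$$\kappa=\max\Big\{\frac{\|d\|}{\|Wd\|}:\ (d,Wd)\text{ a circuit of }V,\ Wd\ne0\Big\},$$
$$\delta=\min\Big(\{1\}\cup\Big\{\frac{|\langle h,c\rangle|}{\|c\|}:\ c\text{ a circuit of }\ker W,\ \langle h,c\rangle\neq0\Big\}\Big).$$

**Definition 4.** A channel with four inputs is **balanced** if $\frac12(W_1+W_2)=\frac12(W_3+W_4)=:q$ and
$$D(W_1\|q)=D(W_2\|q)=:D_+,\qquad D(W_3\|q)=D(W_4\|q)=:D_- .$$
Its **bias** is $\theta=D_+-D_-$.

We put $e_+=(\frac12,\frac12,0,0)$ and $e_-=(0,0,\frac12,\frac12)$.

## 3 Main Results

**Theorem 1 (Main Theorem).** *Let $0<\alpha<1$.*

*(i) LogSign can be solved in polynomial time with at most one call to any $\alpha$-approximation algorithm for rational channels with four inputs. The call is made on a channel with a unique optimizer.*

*(ii) Given an oracle for LogSign, a rational channel $W$ of bit length $L$ with arbitrary alphabets, and $k\in\mathbb N$, one can compute a rational $p$ with $\|p-G(W)\|\le2^{-k}$ in time polynomial in $L$ and $k$.*

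*(iii) No oracle is needed in (ii) if $n\le3$, or if $m$ is bounded by a constant.*

*(iv) For every channel with four inputs, the uniform distribution is within distance $1$ of $Opt(W)$.*

So for four inputs, an error of 1 is achieved without reading the channel. Any smaller constant error is as hard as computing the limit of the Blahut–Arimoto algorithm to arbitrary precision for all alphabets.

The second result holds for all real channels.

**Theorem 2 (Stopping Time).** *Let $0<\alpha<1$.*

*(a) With $\rho=\alpha^4/(625n)$, every channel satisfies*
$$T_\alpha(W)\le1+\Big(\frac{8\kappa^2}{\rho^2}+\frac{2}{\rho\,\delta}\Big)\ln n .$$

*(b) A balanced channel with bias $\theta\neq0$ has a unique optimizer, which is $e_+$ if $\theta>0$ and $e_-$ if $\theta<0$. Its stopping time is*
$$T_\alpha(W)=\Big\lceil\frac{\ln(2/\alpha-1)}{|\theta|}\Big\rceil .$$

For a balanced channel, $c=(1,1,-1,-1)$ lies in $\ker W$ and $\langle h,c\rangle=-2\theta$. Thus both parts involve the same kind of quantity.

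## 4 Applications

### 4.1 Exact Arithmetic

**Theorem 3 (Discrete Fields).**

*(a) There is a discrete field $K$ such that, for all $n\ge4$, $m\ge3$ and $\alpha<1$, the $m\times n$ channels over $K$ have no $\alpha$-approximation algorithm.*

*(b) Over every discrete field, an upper bound for $T_\alpha(W)$ is computable from $W$ and a rational $\alpha>0$, provided that $n\le3$ or $m\le2$.*

*(c) Over the real algebraic numbers, such a bound is computable for all $n$ and $m$.*

*In cases (b) and (c), $G(W)$ can be computed to any precision.*

The channels used in (a) form a computable sequence. Hence the proof also excludes Banach–Mazur computable approximations in the sense of [1], for $n\ge4$, $m\ge3$ and every $\ell_1$-error below 1. The two optimizers used in [1, 2] are at $\ell_1$-distance 1, which yields the constant $\frac12$ in this norm.

### 4.2 Stop Criteria for Rational Channels

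**Theorem 4 (Stop Criterion).** *The following statements are equivalent.*

1. *Hypothesis (H) holds.*
2. *There is a polynomial $f$ with $T_{2^{-k}}(W)\le2^{f(L+k)}$ for all $k\ge1$ and all rational channels of bit length $L$.*
3. *There are $\alpha\in(0,1)$ and a polynomial $f$ with $T_\alpha(W)\le2^{f(L)}$ for all rational four-input channels of bit length $L$.*

*If they hold, then $G(W)$ is computable to $k$ bits in time polynomial in $L$ and $k$. Moreover, there is then a $\gamma>0$ such that $\nu(\nu+1)$ has a prime factor larger than $(\ln\nu)^\gamma$ for all large integers $\nu$.*

The unconditional lower bounds for this prime factor that we know of are only polynomial in $\ln\ln\nu$. We do not prove (H).

### 4.3 Small Denominators

A long stopping time does not require entries with many digits.

**Theorem 5 (Small Denominators).** *For infinitely many $m$ there is a channel with four inputs, $m$ outputs and a unique optimizer, whose entries have a common denominator of size $O(m^2\ln m)$, and for which*
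$$T_{2/3}(W)\ge2^{m/2}-1 .$$

On the same channels, the iteration finds the capacity up to $\varepsilon$ in $\lceil(\ln4)/\varepsilon\rceil$ steps.

## 5 Future Work

- *Finitely generated fields.* The field in Theorem 3(a) has infinite transcendence degree. We do not know whether a finitely generated field can have the same property.
- *Larger errors.* With more than four inputs, errors between 1 and 2 become meaningful. Our reduction does not cover them.

## 6 Proofs of Theorems 1 and 2

### 6.1 Standard Facts

Zero rows of $W$ play no role and are ignored.

**(F1)** Pinsker's inequality reads $D(u\|v)\ge\frac12\|u-v\|^2$. For $0<\lambda<1$ it gives
$$H(\lambda u+(1-\lambda)v)\ge\lambda H(u)+(1-\lambda)H(v)+\tfrac12\lambda(1-\lambda)\|u-v\|^2 .$$
Letting $\lambda\to0$, we see that if $v$ maximizes $H$ on a convex set containing $u$, then $H(v)-H(u)\ge\frac12\|u-v\|^2$.

**(F2)** For $u,v\in\Delta_n$ we have $|H(u)-H(v)|\le2\sqrt{n\|u-v\|}$. Indeed, the derivative of $-z\ln z$ is at most $z^{-1/2}$ in absolute value on $(0,1]$. So each coordinate contributes at most $2\sqrt{|u_x-v_x|}$, and the Cauchy–Schwarz inequality applies.

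**(F3)** All optimizers have the same output distribution $q^*$. The numbers $s_x=C-D(W_x\|q^*)$ are nonnegative and vanish on the support of every optimizer [17, Section 4.5]. Expanding the definitions gives
$$C-I(p)=D(Wp\|q^*)+\langle s,p\rangle . \tag{1}$$
If $c\in\ker W$, then $\sum_xc_x=0$, and therefore $\langle s,c\rangle=\langle h,c\rangle$.

**(F4)** The iterates satisfy $C-I(p_t)\le(\ln n)/t$ for $t\ge1$ [4].

**(F5)** Every vector $v$ of a subspace is a finite sum of circuits of that subspace which *conform* to $v$. This means that each nonzero coordinate of each summand has the same sign as the corresponding coordinate of $v$ [12].

**(F6)** Let $P\subset\Delta_n$ be a nonempty rational polytope given by inequalities, and let $W$ be rational. A rational point of $P$ maximizing $I$, or $H$, up to $\varepsilon$ can be found in time polynomial in the input length and $\log(1/\varepsilon)$. This is the ellipsoid method [18, Section 4.3], applied in the affine hull of $P$. To obtain a concave function on the whole space, replace $-z\ln z$ for $z<\tau$ by its tangent at $\tau$. This changes it by at most $\tau$ on $[0,1]$.

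For a rational channel of bit length $L$, let $N\le2^L$ be a common denominator and put
$$M=(m+1)N^m .$$
The space $V$ is the kernel of the integer matrix $(NW\mid-N\,\mathrm{Id})$, whose columns have $\ell_1$-norm $N$. By Cramer's rule and Hadamard's inequality, every circuit of $V$ is proportional to an integer vector of norm at most $M$. In particular, $\kappa\le M$.

For $z\in\mathbb Z^n$ we also have
$$N\langle h,z\rangle=N\Big(\sum_xz_x\Big)\ln N-\sum_{x,y:\ W_{yx}>0}z_x\,(NW_{yx})\ln(NW_{yx}). \tag{2}$$
This is an instance of LogSign whose length is polynomial in $L$ and the length of $z$.

### 6.2 An Error Bound

**Lemma 1.** *Let $\bar p=G(W)$ and $p\in\Delta_n$. Then $p-\bar p=c+r_1+r_2$, where:*

1. *$c$ is a sum of circuits $d$ of $\ker W$ with $\langle h,d\rangle=0$, and $p-c\in\Delta_n$;*
2. *$r_1$ is a sum of circuits $d$ of $\ker W$ with $\langle h,d\rangle>0$ and $p-d\ge0$, and $\|r_1\|\le\langle s,p\rangle/\delta$;*
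3. *$\|r_2\|\le\kappa\|Wp-q^*\|$.*

*If in addition $\|r_1+r_2\|\le\rho$ and $H(p-c)\le H(p)+\rho$ for some $\rho\in(0,1]$, then $\|p-\bar p\|\le5(n\rho)^{1/4}$.*

*Proof.* By (F5), write $(p-\bar p,\,Wp-q^*)=\sum_j(d^j,Wd^j)$ as a sum of conforming circuits of $V$. Split the $d^j$ into three groups:

- those with $Wd^j=0$ and $\langle h,d^j\rangle=0$, with sum $c$;
- the others with $Wd^j=0$, with sum $r_1$;
- those with $Wd^j\ne0$, with sum $r_2$.

For any partial sum $d$ of the $d^j$, both $\bar p+d$ and $p-d$ lie coordinatewise between $\bar p$ and $p$. So they are nonnegative. This proves item 1 and shows that $\bar p+c\in Opt(W)$.

Since $s\ge0$ and $\langle s,\bar p\rangle=0$, we have $\langle s,d^j\rangle=\langle s,\bar p+d^j\rangle\ge0$ for every $j$. For $d^j$ in the second group, (F3) now gives $\langle h,d^j\rangle=\langle s,d^j\rangle\ge\delta\|d^j\|>0$. As $\langle s,p\rangle=\sum_j\langle s,d^j\rangle$, item 2 follows.

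Conformity gives $\sum_j\|Wd^j\|=\|Wp-q^*\|$, which proves item 3.

For the last claim, note that $\|(p-c)-\bar p\|=\|p-(\bar p+c)\|\le\rho$. By (F1) and (F2),
$$\begin{aligned}\tfrac12\|c\|^2&\le H(\bar p)-H(\bar p+c)\\&=\big[H(\bar p)-H(p-c)\big]+\big[H(p-c)-H(p)\big]+\big[H(p)-H(\bar p+c)\big]\\&\le4\sqrt{n\rho}+\rho\ \le\ 5\sqrt{n\rho}.\end{aligned}$$
Hence $\|p-\bar p\|\le\rho+\sqrt{10}\,(n\rho)^{1/4}\le5(n\rho)^{1/4}$. ∎

*Proof of Theorem 2.* (a) Let $t\ge1$ satisfy $t\ge(8\kappa^2/\rho^2+2/(\rho\delta))\ln n$, and put $\varepsilon=(\ln n)/t$. By (F4), identity (1) and Pinsker's inequality,
$$\|Wp_t-q^*\|\le\sqrt{2\varepsilon}\le\frac{\rho}{2\kappa},\qquad\langle s,p_t\rangle\le\varepsilon\le\frac{\rho\delta}2 .$$
So Lemma 1, applied to $p=p_t$, gives $\|r_1+r_2\|\le\rho$.

Each increment $\ln p_{j+1}-\ln p_j$ equals $-h-W^{\mathsf T}\ln(Wp_j)$ plus a constant vector. It is therefore orthogonal to $c$, and so is the constant vector $\ln p_0$. Thus $\langle c,\ln p_t\rangle=0$, and Gibbs' inequality gives
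$$H(p_t-c)\le-\langle p_t-c,\ln p_t\rangle=H(p_t).$$
Lemma 1 now yields $\|p_t-G(W)\|\le5(n\rho)^{1/4}=\alpha$.

(b) By symmetry assume $\theta>0$. Then $D_+>0$, so $W_1\ne W_2$. We have
$$I(p)=(p_1+p_2)D_++(p_3+p_4)D_--D(Wp\|q)\le D_+ .$$
Equality requires $p_3=p_4=0$ and $Wp=q$, which holds exactly for $p=e_+$.

By induction, $Wp_t=q$ and $p_t=\lambda_te_++(1-\lambda_t)e_-$ with $\lambda_t/(1-\lambda_t)=e^{\theta t}$. Hence $\|p_t-e_+\|=2/(1+e^{\theta t})$, which gives the formula. ∎

### 6.3 The Lower Bound

**Lemma 2.** *From a nonzero instance $\Lambda$ of LogSign one can compute, in polynomial time, a rational $S>0$ and a balanced rational channel with bias $\Lambda/S$.*

*Proof.* Take $w\in\Delta_J$ and $u,v\in[0,1]^J$. Consider the channel with $J$ pairs of outputs whose two rows for the $j$-th pair are
$$w_j\begin{pmatrix}u_j&1-u_j&v_j&1-v_j\\1-u_j&u_j&1-v_j&v_j\end{pmatrix}. \tag{3}$$
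It is balanced, with $D_+=\ln2-\sum_jw_jH_2(u_j)$ and $D_-=\ln2-\sum_jw_jH_2(v_j)$. Its bias is therefore
$$\theta=\sum_jw_j\big(H_2(v_j)-H_2(u_j)\big).$$

Next we express $\Lambda$ through binary entropies. The function $\phi(a)=a\ln a$ satisfies
$$\phi(1)=0,\qquad\phi(2a)=2\phi(a)+2aH_2(\tfrac12),\qquad\phi(a+1)=\phi(a)+(a+1)H_2\big(\tfrac1{a+1}\big).$$
Following the binary expansion of $a_i$, we obtain $\phi(a_i)$ as an integer combination of $O(\log a_i)$ values of $H_2$ at rational points. All numbers involved have $O(\log a_i)$ bits. Multiplying by $b_i/a_i$ and summing over $i$ gives
$$\Lambda=\sum_{j=1}^J\lambda_jH_2(z_j)$$
with nonzero rationals $\lambda_j$ and rationals $z_j\in(0,1)$ of polynomial total length.

Put $S=\sum_j|\lambda_j|$ and $w_j=|\lambda_j|/S$. Choose $(u_j,v_j)=(0,z_j)$ if $\lambda_j>0$, and $(u_j,v_j)=(z_j,0)$ otherwise. Then $\theta=\Lambda/S$. ∎

*Proof of Theorem 1(i).* First test whether $\Lambda=0$. If not, call the approximation algorithm on the channel of Lemma 2, and let $z$ be its output. The functional
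$$\ell(z)=z_1+z_2-z_3-z_4$$
satisfies $\ell(e_\pm)=\pm1$ and $|\ell(z)-\ell(e_\pm)|\le\|z-e_\pm\|$. By Theorem 2(b) and $\alpha<1$, the sign of $\ell(z)$ is the sign of $\Lambda$. ∎

### 6.4 The Upper Bound

Call $g\in\mathbb Q^n$ a **surrogate** if $\langle g,c\rangle$ and $\langle h,c\rangle$ have the same sign, zero included, for every circuit $c$ of $\ker W$.

**Lemma 3.** *Given a rational channel, a surrogate $g$ and $k$, one can compute $G(W)$ up to $2^{-k}$ in time polynomial in $k$ and the lengths of $W$ and $g$.*

*Proof.* Put $\rho=2^{-4k}/(625n)$ and proceed in three steps.

1. By (F6), find a rational $\tilde p\in\Delta_n$ with $C-I(\tilde p)\le\rho^2/(2M^2)$, and put $\tilde q=W\tilde p$. By (1) and Pinsker's inequality, $\|\tilde q-q^*\|\le\rho/M$.
2. By linear programming, minimize $\langle g,p\rangle$ over $\{p\ge0:Wp=\tilde q\}$. The minimizers form a nonempty rational polytope $P\subset\Delta_n$.
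3. By (F6), find a rational $p\in P$ with $H(p)\ge\max_PH-\rho$.

Apply Lemma 1 to $p$. A circuit $d$ occurring in $r_1$ would satisfy $p-d\ge0$, $W(p-d)=\tilde q$ and $\langle g,d\rangle>0$. This contradicts $p\in P$, so $r_1=0$. Also $\|r_2\|\le\kappa\rho/M\le\rho$.

Finally, $\langle g,c\rangle=0$, so $p-c\in P$ and $H(p-c)\le H(p)+\rho$. Lemma 1 gives $\|p-G(W)\|\le2^{-k}$. ∎

**Lemma 4.** *With an oracle for LogSign, a surrogate can be computed in polynomial time.*

*Proof.* Put $\varepsilon=1/(2M)$ and $Q=2^{n^2}(2M)^n$. Following [13], we construct vectors $w^1=h,w^2,\dots$. Each is stored as an integer matrix applied to $h$. By (2), the oracle determines the sign of any rational linear combination of its coordinates.

Suppose $w=w^i\ne0$. Use the oracle to find the support of $w$, an index $j$ with $|w_j|=\mu:=\|w\|_\infty$, and the sign of $w_j$. By bisection, find a rational vector $\tilde w$ with $\|\tilde w-w/\mu\|_\infty<\varepsilon/Q$. We take $\tilde w$ equal to $w/\mu$ at $j$ and outside the support of $w$.

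Simultaneous Diophantine approximation [19, Proposition 1.39] finds, in polynomial time, an integer $1\le a\le Q$ and $v^i\in\mathbb Z^n$ with $\|a\tilde w-v^i\|_\infty\le\varepsilon$. Put
$$w^{i+1}=aw-\mu v^i .$$
Then $\|w^{i+1}\|_\infty<\mu/M$ and $\|v^i\|_\infty\le Q$.

At $j$ and outside the support of $w$, the coordinates of $a\tilde w$ are integers, so they equal those of $v^i$. Hence $w^{i+1}$ has smaller support than $w$, and the process reaches the zero vector within $n$ rounds. In each round the largest entry of the stored matrix grows by a factor of at most $2Q$. So the procedure runs in polynomial time.

Let $c\in\mathbb Z^n$ with $\|c\|\le M$. Then
$$a\langle w^i,c\rangle=\mu\langle v^i,c\rangle+\langle w^{i+1},c\rangle,\qquad|\langle w^{i+1},c\rangle|<\mu .$$
Consequently, $\langle h,c\rangle$ has the sign of the first nonzero integer among the $\langle v^i,c\rangle$, and it vanishes if they all vanish. These integers are at most $MQ$ in absolute value. So the same description holds for $\langle g,c\rangle$, where
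$$g=\sum_i(2MQ)^{n-i}v^i .$$
Every circuit of $\ker W$ is proportional to such a vector $c$, so $g$ is a surrogate. ∎

**Lemma 5.** *For any real channel, the sign of $\langle h,c\rangle$ for a circuit $c$ of $\ker W$ with at most three nonzero entries is determined by the signs of those entries.*

*Proof.* The entries sum to zero. If there are two, the corresponding columns are equal and $\langle h,c\rangle=0$. If there are three, the columns are distinct by minimality, and one is a proper convex combination of the other two. By strict concavity of $H$, the sign of $\langle h,c\rangle$ is the sign of the entry belonging to that column. ∎

*Proof of Theorem 1(ii) and (iii).* Part (ii) follows from Lemmas 3 and 4.

For (iii), a circuit of $\ker W$ has at most $\min(n,m+1)$ nonzero entries. So all circuits can be listed, up to scaling, in polynomial time. For $n\le3$ their signs are given by Lemma 5. For bounded $m$, the form (2) contains at most $m(m+1)+1$ logarithms, so its sign can be found in polynomial time by [8, Proposition 3.7].

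For each listed circuit impose $\langle g,c\rangle=0$, $\langle g,c\rangle\ge1$ or $\langle g,c\rangle\le-1$, according to the sign of $\langle h,c\rangle$. A large multiple of $h$ solves this rational system. Linear programming therefore finds a rational solution, which is a surrogate, and Lemma 3 applies. ∎

### 6.5 Sharpness of the Constant

*Proof of Theorem 1(iv).* If $C=0$, the uniform distribution is optimal. Otherwise take $p\in Opt(W)$ and $x$ with $\tau=p_x>0$. Then $\tau<1$. Write $q^*=\tau W_x+(1-\tau)v$, where $v$ is a mixture of the other columns. By (F3) and convexity,
$$D(v\|q^*)\le C=D(W_x\|q^*).$$

Put $X=\sum_y(W_{yx}-v_y)^2/q^*_y$, which is positive because $C>0$. The inequality $\ln z\le z-1$ gives $D(W_x\|q^*)\le(1-\tau)^2X$. Taylor's formula and $v_y\le q_y^*/(1-\tau)$ give
$$D(v\|q^*)\ge\sum_y\frac{(v_y-q_y^*)^2}{2\max(v_y,q^*_y)}\ge\tfrac12(1-\tau)\tau^2X .$$
Thus $\tau^2\le2(1-\tau)$, and so $\tau<\frac34$.

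The distance from $p$ to the uniform distribution is $2\sum_x\max(p_x-\frac14,0)$. If only one term is positive, this is at most $2(\frac34-\frac14)=1$. If at least two are positive, it is at most $2(1-\frac12)=1$. ∎

## 7 Proofs of Applications

### 7.1 Exact Arithmetic

*Proof of Theorem 3(a).* For $(\xi,\zeta)\in U=(0,\frac12)^2$, consider
$$W(\xi,\zeta)=\begin{pmatrix}\zeta/2&(1-\zeta)/2&\xi/2&(1-\xi)/2\\(1-\zeta)/2&\zeta/2&\xi/2&(1-\xi)/2\\1/2&1/2&1-\xi&\xi\end{pmatrix}.$$
This channel is balanced, with $q=(\frac14,\frac14,\frac12)$, $D_+=\frac12(\ln2-H_2(\zeta))$ and $D_-=\ln2-H_2(\xi)$. Its bias
$$\theta(\xi,\zeta)=H_2(\xi)-\tfrac12H_2(\zeta)-\tfrac12\ln2$$
has positive derivative in $\xi$. So its zero set in $U$ is a curve $\Gamma=\{(\sigma(\zeta),\zeta)\}$, where $\sigma$ is analytic on $(0,\frac12)$ and extends continuously to $0$ with $0<\sigma(0)<\frac12$.

*Step 1: no nonzero real polynomial vanishes on an arc of $\Gamma$.* By analyticity, such a polynomial would vanish on all of $\Gamma$. Expand it in the monomials $(\xi-\sigma(0))^i\zeta^j$. As $\zeta\to0$,
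$$\sigma(\zeta)-\sigma(0)\sim\beta\,\zeta\ln(1/\zeta),\qquad\beta=\frac1{2H_2'(\sigma(0))}>0 .$$
Along $\Gamma$ the monomials are therefore asymptotic to $\beta^i\zeta^{i+j}\ln^i(1/\zeta)$. These orders of magnitude are pairwise distinct. So one term of the polynomial dominates all others, and the polynomial does not vanish identically on $\Gamma$.

*Step 2: the generators.* A *box* is a nonempty open rational rectangle with closure in $U$. It is *mixed* if $\theta$ takes both signs on it. This property is semi-decidable. It holds exactly when the box meets $\Gamma$, in which case the box contains an arc of $\Gamma$.

Fix disjoint, computably enumerable sets $A,B\subset\mathbb N$ that no decidable set separates. List all nonzero integer polynomials $P_1,P_2,\dots$ in the variables $\xi_0,\zeta_0,\xi_1,\zeta_1,\dots$. We maintain a box $R_i$ for each $i$. Initially all $R_i$ equal one fixed mixed box, and all indices are *unsettled*.

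At stage $e$, choose $k\ge e$ such that $P_e$ involves only indices up to $k$, and do the following.

1. Consider each unsettled $i\le k$ that has appeared in $A$ or $B$ within $e$ steps. Replace $R_i$ by a sub-box on whose closure $\theta>0$ if $i\in A$, or $\theta<0$ if $i\in B$. Declare $i$ settled.
2. Replace $R_0,\dots,R_k$ by boxes of diameter at most $2^{-e}$ whose closures lie in the previous boxes. Choose them so that the boxes of unsettled indices are still mixed and $P_e$ has no zero on the product of the closures.

The first action is possible because the box of an unsettled index is mixed. For the second, put $Z_i=R_i$ for settled $i$ and $Z_i=R_i\cap\Gamma$ for unsettled $i$. By Step 1, no nonzero real polynomial in two variables vanishes on $Z_i$. By induction on the number of factors, $P_e$ is nonzero at some point of $Z_0\times\dots\times Z_k$. Small boxes around the components of this point have the required properties. All conditions in both actions are semi-decidable, so suitable boxes can be found by search.

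The boxes shrink to a computable sequence of points $(\xi_i,\zeta_i)$. Their coordinates are algebraically independent over $\mathbb Q$. Moreover, $\theta(\xi_i,\zeta_i)>0$ for $i\in A$ and $\theta(\xi_i,\zeta_i)<0$ for $i\in B$.

*Step 3: the field.* Let $K=\mathbb Q(\xi_0,\zeta_0,\xi_1,\zeta_1,\dots)$, with elements coded as quotients of integer polynomials. A polynomial in the generators vanishes only if it is the zero polynomial. Otherwise its sign is found by approximating its value. Hence $K$ is discrete.

Suppose the $3\times4$ channels over $K$ had an $\alpha$-approximation algorithm with $\alpha<1$. Let $z^i$ be its output on $W(\xi_i,\zeta_i)$. As in the proof of Theorem 1(i), $\ell(z^i)>0$ for $i\in A$ and $\ell(z^i)<0$ for $i\in B$. The decidable set $\{i:\ell(z^i)>0\}$ would then separate $A$ from $B$, a contradiction.

For larger alphabets, append columns equal to $q$ and then zero rows. The new inputs have divergence $0$ from $q$, while $\max(D_+,D_-)>0$. So for $\theta\ne0$, the unique optimizer is still $e_+$ or $e_-$, padded with zeros, and the same argument applies. ∎

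*Proof of Theorem 3(b) and (c).* Linear algebra over a discrete field lists the circuits of $V$ up to scaling and computes $\kappa$. Suppose we can decide which circuits $c$ of $\ker W$ satisfy $\langle h,c\rangle=0$. Approximating the remaining values then gives a positive lower bound for $\delta$, and Theorem 2(a) bounds $T_\alpha(W)$. The iterates $p_t$ are computable from $W$ and $t$, so this also computes $G(W)$.

In case (b), circuits of $\ker W$ have at most three nonzero entries, and Lemma 5 provides the test.

In case (c), $\langle h,c\rangle$ is a linear form with algebraic coefficients in real logarithms of positive algebraic numbers. By Baker's theorem [16, Theorem 3.1], such a form either vanishes or exceeds in absolute value a positive number that is effectively computable from these algebraic numbers. A sufficiently precise approximation therefore decides whether it vanishes. ∎

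### 7.2 Stop Criteria for Rational Channels

*Proof of Theorem 4.* Assume (H). Apply it to the form (2) for integer circuits of norm at most $M$. This gives $\delta\ge2^{-\mathrm{poly}(L)}$. Since $\kappa\le M$, Theorem 2(a) yields statement 2. Statement 3 is a special case of statement 2.

Assume statement 3, and let $\Lambda\ne0$. For the channel $W$ of Lemma 2, Theorem 2(b) gives
$$|\Lambda|\ge\frac{S\ln(2/\alpha-1)}{T_\alpha(W)} .$$
Both $W$ and the positive rational $S$ have length polynomial in that of $\Lambda$. So (H) holds.

Under (H), LogSign is in P, and Theorem 1(ii) computes $G(W)$ in polynomial time.

Finally, let $P$ be the largest prime factor of $\nu(\nu+1)$. Factoring $\nu$ and $\nu+1$ turns $\ln(\nu+1)-\ln\nu\in(0,1/\nu)$ into an instance of LogSign of length $O(P(\ln P+\ln\ln\nu))$. If the polynomial in (H) has degree at most $d\ge1$, then
$$\ln\nu=O\big(P^d(\ln P+\ln\ln\nu)^d\big).$$
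For large $\nu$ this forces $P>(\ln\nu)^{1/(2d)}$. ∎

### 7.3 Small Denominators

*Proof of Theorem 5.* Let $\pi_1,\dots,\pi_k$ be the primes strictly between $N/2$ and $N$, for a large integer $N$. By the prime number theorem, $k\to\infty$ and $N=O(k\ln k)$. We have
$$NH_2(\pi_j/N)=N\ln N-\pi_j\ln\pi_j-(N-\pi_j)\ln(N-\pi_j).$$
The prime $\pi_j$ divides neither $N$, nor any $N-\pi_i$, nor any other $\pi_i$. By unique factorization, the numbers $H_2(\pi_j/N)$ are linearly independent over $\mathbb Q$.

Their $2^k$ subset sums are therefore distinct, and they lie in $[0,k\ln2]$. Two of them, belonging to subsets $E$ and $F$, differ by at most $k\ln2/(2^k-1)$.

Use the channel (3) with $w_j=1/k$. Put $u_j=\pi_j/N$ for $j\in E$ and $v_j=\pi_j/N$ for $j\in F$, and set all other $u_j$ and $v_j$ to zero. This channel has $m=2k$ outputs and common denominator $kN=O(m^2\ln m)$. Its bias satisfies $0<|\theta|\le(\ln2)/(2^k-1)$. Theorem 2(b) with $\alpha=\frac23$ gives $T_{2/3}(W)\ge2^k-1$. ∎
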